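\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\mathrm{T}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Necessary and sufficient conditions for robust prescribed-time coordination of cooperative-antagonistic networks of linear agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when a cooperative-antagonistic network of identical linear agents with bounded disturbances can reach exact coordination at a prescribed time. Three conditions are necessary, even for a centralized nonlinear controller that measures every output and knows the graph and the disturbance bound: controllability, matching of the disturbance, and strong observability with respect to it. Under the same conditions, one first-order linear time-varying protocol succeeds on every fixed signed digraph. It uses relative outputs and a common clock, and needs no communication, graph information, or disturbance bound. Its gains are unbounded near the deadline, but its inputs are bounded. It also tolerates unknown positive actuator gains, perturbations of linear growth in the disturbance channel, and switching, outside its sensing intervals, among finitely many graphs whose Laplacians have the same null space. A sliding mode law keeps the coordination exact after the deadline. That law requires nominal actuator gains, a disturbance bound, and either the agent's own output or, on a fixed graph, its in-degree and whether it is a leader.
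\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{N}{etworks} in which some agents cooperate and others compete are known as cooperative-antagonistic networks (CANs) and are modeled by signed digraphs. Depending on the graph, diffusive coupling leads to stability, bipartite consensus \cite{altafini}, interval bipartite consensus \cite{interval}, or bipartite containment \cite{containment}. All four behaviors amount to the vanishing of each agent's signed disagreement with its neighbors.

Many tasks impose a deadline. The settling time of finite-time protocols for CANs grows with the initial state \cite{finite}, and the bound for fixed-time protocols typically involves the graph \cite{fixed}. The time-varying gains of \cite{song,wang} let the designer choose the deadline directly; see \cite{review} for a recent survey. With such gains, Zhu \emph{et al.} \cite{zhu} solved the prescribed-time coordination control (PTCC) problem for single integrators on every fixed signed digraph. They rejected bounded disturbances by a sliding mode that uses each agent's absolute state and the disturbance bound.

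For agents of higher order, Zhao \emph{et al.} \cite{zhao16} obtained prescribed-time consensus of undisturbed controllable linear agents on digraphs with a spanning tree, by sampling relative states at instants that accumulate at the deadline. Appointed-time bipartite synchronization from relative outputs, without communication and over switching digraphs, was obtained in \cite{zhao22}. Appointed-time unknown input observers were combined with adaptive consensus protocols in \cite{lv}. The scale-free adaptive protocols of \cite{scalefree} admit bounded disturbances and synchronize up to a chosen tolerance. For a single plant, controllability, matching, and strong observability suffice for semi-global finite-time stabilization by high-order sliding modes \cite{angulo}. Prescribed-time output feedback under matched disturbances was recently designed with artificial delays \cite{fridman}.

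To our knowledge, these works leave open which disturbed linear agents can be coordinated exactly by a deadline on arbitrary signed digraphs, and whether a distributed protocol needs stronger hypotheses than a centralized one. General linear dynamics, nonlinear dynamics, and switching graphs are all named as future work in \cite{zhu}. There is also a gap for single integrators: whatever its parameters, the nominal protocol of \cite{zhu} produces unbounded inputs on some graphs (Example 1).

This article answers both questions for identical linear agents. The contributions are as follows.
\begin{enumerate}
\item Coordination at a prescribed time under all bounded disturbances is possible if and only if the agent is controllable, the disturbance is matched, and the agent is strongly observable with respect to it. Necessity holds for centralized nonlinear output feedback on any fixed graph with an edge (Theorem \ref{thm4}).
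\item Sufficiency is shown by a linear protocol with one scalar state per agent, driven by the relative output and a common clock (Theorem \ref{thm2}). With relative states, a memoryless protocol suffices (Theorem \ref{thm1}). Both have singular gains and bounded inputs, and depend only on the agent model and the deadline. They allow unknown positive actuator gains and perturbations of linear growth in the disturbance channel. The graph may switch within a finite family with a common Laplacian null space, although in the output case not during sensing.
\item Given a disturbance bound and nominal actuator gains, coordination is kept exact after the deadline (Theorem \ref{thm3}). Each agent uses either its own output or, on a fixed graph, only its relative output, its in-degree, and whether it is a leader. For single integrators this yields Theorems 1--6 of \cite{zhu} with bounded inputs.
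\item The gain growth of the memoryless protocol cannot be reduced to a bounded multiple of the usual rate, and the scalar state cannot in general be removed (Proposition \ref{prop2}).
\end{enumerate}

Several tools are borrowed. The state scaling follows \cite{song}, and the accumulating schedule follows \cite{zhao16}. Alternating sensing and acting in a linear controller is an idea from periodic control \cite{miller}, and moving derivatives onto a test function is the modulating function method \cite{shinbrot}. The maximum-norm arguments are in the tradition of \cite{moreau,proskurnikov,chen}, and the law used after the deadline relies on Levant's differentiator \cite{levant}.

Section \ref{sec2} gives the preliminaries and the problem, Section \ref{sec3} the main results, and Section \ref{sec4} two examples. Section \ref{sec5} concludes.

\textit{Notations}: $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $A^+$ is the Moore--Penrose inverse. $\Sgn$ is the componentwise set-valued sign, with $\Sgn(0)=[-1,1]$. For a collection $v=(v_1,\dots,v_N)$ of vectors, one per agent, $v^i\in\R^N$ collects their $i$th components. Laplacians act on each $v^i$, and matrices of the agent model act on each $v_k$. These two actions commute.

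\section{Preliminaries and Problem Statement}\label{sec2}

\subsection{Basic Concepts of Signed Graphs}

A signed digraph $\mathscr G$ on $\{1,\dots,N\}$ is given by a real matrix $\mathscr W=[w_{kl}]$ with zero diagonal, where $w_{kl}\ne0$ indicates an edge from $l$ to $k$. The in-degree of $k$ is $\mathscr D_k=\sum_l|w_{kl}|$, and the Laplacian is $\Lap=\diag\{\mathscr D_k\}-\mathscr W$. A closed strong component (CSC) is a strong component that no edge enters. Its nodes are called leaders, and nodes outside all CSCs are followers. A CSC is structurally balanced if its nodes can be given signs $\varsigma_k\in\{\pm1\}$ such that $\varsigma_kw_{kl}\varsigma_l\ge0$ throughout it. We fix such signs on each balanced CSC. A CSC with one node is balanced.

\subsection{Useful Lemmas}

The first lemma summarizes known facts; see \cite[Lemmas 2 and 7--9]{zhu} and the references there.

\begin{lemma}\label{lem1}
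Assign a real number $x^*_\iota$ to each balanced CSC $\mathscr G_\iota$. Exactly one $v\in\ker\Lap$ satisfies $v_k=\varsigma_kx^*_\iota$ on every $\mathscr G_\iota$, and all null vectors arise in this way. This vector vanishes on the unbalanced CSCs, and $\|v\|=\max_\iota|x^*_\iota|$. If no CSC is balanced, then $\ker\Lap=\{0\}$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $0\ne v\in\R^N$ and $S=\{k:|v_k|=\|v\|\}$. Then $v_k(\Lap v)_k\ge0$ for $k\in S$. If equality holds for all $k\in S$, then $S$ contains a balanced CSC, and some null vector of $\Lap$ agrees with $v$ on $S$.
\end{lemma}
\begin{proof}
For $k\in S$, every term of
\[
v_k(\Lap v)_k=\sum\nolimits_l|w_{kl}|\big(v_k^2-\sign(w_{kl})v_kv_l\big)
\]
is nonnegative. If all vanish, then $v_l=\sign(w_{kl})v_k$ whenever $k\in S$ and $w_{kl}\ne0$. Hence no edge enters $S$, so $S$ contains a CSC, and the signs of $v$ show that it is balanced. Moreover, $\ee^{-\Lap t}v$ agrees with $v$ on $S$ for all $t\ge0$. It is bounded, because $\|I-\epsilon\Lap\|\le1$ for small $\epsilon>0$. Any limit point of $t^{-1}\int_0^t\ee^{-\Lap r}v\,dr$ as $t\to\infty$ is the required null vector.
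\end{proof}

Suppose that Laplacians $\Lap_1,\dots,\Lap_q$ have the same null space $\mathcal K$. A \emph{mixture} is a function $\sum_i\theta_i(\cdot)\Lap_i$ with measurable $\theta_i\ge0$ and $\sum_i\theta_i=1$. Define the seminorm
\[
[v]=\min_{\kappa\in\mathcal K}\|v-\kappa\|,\qquad v\in\R^N,
\]
and put $[v]=\max_i[v^i]$ for collections of vectors. Then $[v]\le\|v\|$ and $\|\Lap_iv\|\le\|\Lap_i\|[v]$. Also $[Av]\le\|A\|[v]$ for any matrix $A$ acting on each agent separately.

\begin{lemma}\label{lem3}
Let $0<\underline b\le\bar b$. There are $c_0,\alpha>0$ with the following property. For every mixture $\mathscr M$, every measurable diagonal $b$ with diagonal entries in $[\underline b,\bar b]$, and every continuous scalar $\gamma\ge0$, the solutions of $v'=-\gamma(s)b(s)\mathscr M(s)v$ satisfy
\[
[v(s)]\le c_0\exp\Big(-\alpha\int_r^s\gamma\Big)[v(r)],\qquad s\ge r.
\]
\end{lemma}
\begin{proof}
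The matrices $\diag(\beta)\Lap_i$, $\beta\in\{\underline b,\bar b\}^N$, are Laplacians with null space $\mathcal K$, and $b\mathscr M$ is a mixture of them. We may therefore take $b=I$. Using $\int\gamma$ as the time variable, we may also take $\gamma=1$. By diagonal dominance, $\|v\|$ is nonincreasing. So is $[v]$, since $\mathcal K$ consists of equilibria.

It suffices to show that the supremum of $[v(1)]$ over all mixtures and all $\|v(0)\|\le1$ is below one. The supremum is attained, by weak-$*$ compactness of the coefficients $\theta_i$ and the Arzel\`a--Ascoli theorem. Suppose that it equals one. Then $\|v(s)\|=[v(s)]=1$ on $[0,1]$ for some solution.

Let $\ell$ bound all in-degrees. Then $(1\pm v_k)'\ge-\ell(1\pm v_k)$, so the set $S(s)=\{k:|v_k(s)|=1\}$ can only shrink. It thus equals a fixed set $S$ on some open interval. At almost every point of that interval,
\[
0=-v_kv_k'=\sum\nolimits_i\theta_i\,v_k(\Lap_iv)_k,\qquad k\in S.
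\]
Fix such a point and an $i$ with $\theta_i>0$. By Lemma \ref{lem2}, $v_k(\Lap_iv)_k=0$ on $S$, and some $\kappa\in\mathcal K$ agrees with $v$ on $S$. Then $\|v-\epsilon\kappa\|<1$ for small $\epsilon>0$, which contradicts $[v]=1$.
\end{proof}

\begin{definition}[see \cite{hautus}]
The triple $(A,D,C)$ is strongly observable if, for complex $\lambda$, $x$, and $d$, the equations $(\lambda I-A)x=Dd$ and $Cx=0$ imply $x=0$.
\end{definition}

\begin{lemma}\label{lem4}
If $(A,D,C)$ is strongly observable, there are $\nu\ge1$ and real matrices $Q_0,\dots,Q_\nu$ such that every solution of $\dot\eta=A\eta+D\omega$ on an open interval, with $\omega$ locally integrable, satisfies $\eta=\sum_{l=0}^\nu Q_l(C\eta)^{(l)}$ in the sense of distributions.
\end{lemma}
\begin{proof}
Put $D^\perp=I-DD^+$. The matrix obtained by stacking $D^\perp(\lambda I-A)$ on $C$ has full column rank for every complex $\lambda$. By its Smith form, there are real polynomial matrices $P_0$ and $Q$ with
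\[
P_0(\lambda)D^\perp(\lambda I-A)+Q(\lambda)C=I.
\]
Substitute $d/dt$ for $\lambda$ and use $D^\perp(\dot\eta-A\eta)=0$.
\end{proof}

\begin{lemma}[Levant \cite{levant}]\label{lem5}
For $\nu\ge1$ and $\Lambda>0$, there are $\ell_0,\dots,\ell_\nu>0$ such that the origin of
\begin{align*}
\dot\varepsilon_l&=-\ell_l|\varepsilon_0|^{\frac{\nu-l}{\nu+1}}\sign(\varepsilon_0)+\varepsilon_{l+1},\quad 0\le l<\nu,\\
\dot\varepsilon_\nu&\in-\ell_\nu\Sgn(\varepsilon_0)+[-\Lambda,\Lambda]
\end{align*}
is globally finite-time stable. In particular, the only solution that starts at zero is the zero solution.
\end{lemma}

\subsection{Problem Statement}

Consider the CAN
\begin{equation}\label{sys}
\dot x_k=Ax_k+b_k(t)Bu_k+Dd_k,\qquad k=1,\dots,N,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^m$, scalar actuator gain $b_k$, and disturbance $d_k$. After redundant columns are discarded, $B$ has full column rank, and $D$ is zero or has full column rank. The Laplacian $\Lap(t)$ is bounded and measurable. The relative state and relative output of agent $k$ are
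\[
e_k=\sum\nolimits_lw_{kl}\big(x_l-\sign(w_{kl})x_k\big),\qquad y_k=Ce_k.
\]
With $X=(x_k)$ and $E=(e_k)$, we have $E=-\Lap X$. The agents share a clock and a deadline $T>0$. The setting of \cite{zhu} is $n=1$, $A=0$, $B=C=b_k=1$, and $D\in\{0,1\}$, with a fixed graph.

\begin{assumption}\label{as1}
From some time $t_0<T$ on, $\Lap(t)$ is a mixture of Laplacians $\Lap_1,\dots,\Lap_q$ with a common null space $\mathcal K$.
\end{assumption}

\begin{assumption}\label{as2}
The functions $b_k$ and $d_k$ are measurable. For $t<T$ they satisfy $0<\underline b\le b_k(t)\le\bar b$ and
\[
\|d_k(t)\|\le\delta_0Y(t),\qquad Y(t)=1+\max_{0\le t'\le t}\|X(t')\|.
\]
\end{assumption}

The data in these assumptions are unknown to the agents. Every fixed signed digraph satisfies Assumption \ref{as1}. Assumption \ref{as2} covers bounded disturbances, and also nonlinear terms of linear growth that may differ among agents and couple them.

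\begin{definition}
The CAN \emph{reaches coordination at $T$} if $E(t)\to0$ as $t\to T^-$. It \emph{achieves PTCC} if, in addition, $X$ extends to a continuous solution on $[0,\infty)$ with $E(t)=0$ for all $t\ge T$.
\end{definition}

By Lemma \ref{lem1}, if $E=0$, then the agents of each balanced CSC agree up to sign, those of each unbalanced CSC are at the origin, and each follower lies in the convex hull of the leaders' states and their negatives. This is stability if no CSC is balanced. Otherwise it is bipartite containment, which specializes to interval bipartite consensus for a single CSC and to bipartite consensus for a strongly connected graph.

The conditions on the agent model are the following.
\begin{enumerate}
\item[(C1)] $(A,B)$ is controllable.
\item[(C2)] $\im D\subseteq\im B$, that is, $D=BV$ for some $V$.
\item[(C3)] $(A,D,C)$ is strongly observable.
\end{enumerate}
Condition (C3) holds for $C=I$ and reduces to observability for $D=0$. It does not involve the zeros of $(A,B,C)$.

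\section{Main Results}\label{sec3}

\subsection{Coordination at the prescribed time from relative states}

Assume (C1) and (C2). We use the state and input coordinates of the controller canonical form \cite{luenberger}, in which $A=J+BR$ and $(J,B)$ consists of $m$ decoupled chains of integrators. Order the coordinates so that $B=[0\;\;I_m]^\tr$. Let $n_i\ge1$ be the number of integrators between the input and coordinate $i$, and put
\[
\Delta(t)=\diag\{(T-t)^{-n_i}\},\qquad s=\ln\frac T{T-t}.
\]
Signals are regarded as functions of $t$ or of $s$, as convenient, and a prime denotes $d/ds=(T-t)\,d/dt$. With $W=\diag\{n_i\}$ and $f_k=Rx_k+Vd_k$, the scaled state $\xi_k=\Delta x_k$ satisfies
\[
\xi_k'=(W+J)\xi_k+B(b_ku_k+f_k).
\]
The pair $(W+J,B)$ is controllable, since each chain is a cascade of first-order systems. Let $\zeta_k$ be the first $n-m$ entries of $\xi_k$, absent if $n=m$. Let $\sigma_k=F\xi_k$ with $F=[F_0\;\;I_m]$. Then
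\begin{equation}\label{normal}
\begin{aligned}
\zeta'&=A_{11}\zeta+A_{12}\sigma,\\
\sigma'&=A_{21}\zeta+A_{22}\sigma+bu+f,
\end{aligned}
\end{equation}
with constant $A_{ij}$ and $b=\diag\{b_k\}$. By pole placement, choose $F_0$ so that all eigenvalues of $A_{11}$ have real parts below $-2$.

Finally, fix a smooth function $g$ on $[0,\infty)$ such that
\begin{equation}\label{gain}
g\ge1,\qquad0\le g'\le g,\qquad\lim_{s\to\infty}g(s)=\infty.
\end{equation}
One choice is $g=\ee^s=T/(T-t)$, but $g$ may grow arbitrarily slowly. The first protocol is
\begin{equation}\label{static}
u_k=g(s)F\Delta(t)e_k,\qquad0\le t<T.
\end{equation}

One estimate serves for this protocol and the next. Fix a solution on $[0,T)$ with locally bounded inputs. For $s\ge s_*$, put
\[
M(s)=\max_{s_*\le r\le s}g(r)[\sigma(r)],\qquad P(s)=\esssup_{s_*\le r\le s}\,[\sigma'(r)].
\]
Below, $c$ denotes constants independent of both $s$ and $s_*$, whereas $c_*$ may depend on $s_*$ and on the solution. Both may change from line to line.

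\begin{proposition}\label{prop1}
Let (C1), (C2), and Assumptions \ref{as1} and \ref{as2} hold. Suppose that, for arbitrarily large $s_*$, the inputs can be written for $s\ge s_*$ as
\begin{equation}\label{decomp}
u^i=-\gamma_i\mathscr M_i\sigma^i+\tilde u^i,\qquad i=1,\dots,m,
\end{equation}
where $\mathscr M_i$ is a mixture, $\gamma_i\ge0$ is continuous, and
\begin{align}
\int_r^s\gamma_i&\ge\frac1\ee\int_r^sg-2,\qquad s_*\le r\le s,\label{ha}\\
\|u(s)\|&\le cM(s)+c_*,\label{hb}\\
\|\tilde u(s)\|&\le\frac c{g(s_*)}\big(M(s)+P(s)\big)+c_*.\label{hc}
\end{align}
Then $X$ and $u$ are bounded on $[0,T)$, the limit $X(T)$ exists, $[X(T)]=0$, and $\|E(t)\|=O\big((T-t)/g(s)\big)$.
\end{proposition}

\begin{proof}
Take $s_*$ beyond the time $t_0$ of Assumption \ref{as1}. By \eqref{gain}, $g(s)\le\ee^{s-r}g(r)$ for $r\le s$. Also $\|\ee^{A_{11}s}\|\le c\,\ee^{-2s}$. Variation of constants in the first line of \eqref{normal} gives
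\begin{equation}\label{zeta}
\begin{aligned}
g(s)[\zeta(s)]&\le c_*+c\int_{s_*}^s\ee^{-(s-r)}g(r)[\sigma(r)]\,dr\\
&\le c_*+cM(s).
\end{aligned}
\end{equation}
The functions $M$ and $Y$ are nondecreasing, and $\|f\|\le cY$. Hence the second line of \eqref{normal}, with \eqref{hb} and \eqref{zeta}, yields
\begin{equation}\label{Pbound}
P(s)\le cM(s)+cY(s)+c_*.
\end{equation}
By \eqref{decomp}, $(\sigma^i)'=-\gamma_ib\mathscr M_i\sigma^i+\varrho^i$, where
\[
\varrho=A_{21}\zeta+A_{22}\sigma+b\tilde u+f.
\]
From \eqref{hc}--\eqref{Pbound}, for almost all $r\in[s_*,s]$,
\[
[\varrho(r)]\le\bar\varrho(s):=\frac{cM(s)}{g(s_*)}+cY(s)+c_*.
\]
Put $\Gamma(r,s)=\int_r^sg$ and $\beta=\alpha/\ee$. Lemma \ref{lem3}, \eqref{ha}, and variation of constants give
\[
[\sigma(s)]\le c\,\ee^{-\beta\Gamma(s_*,s)}[\sigma(s_*)]+c\bar\varrho(s)\int_{s_*}^s\ee^{-\beta\Gamma(r,s)}dr.
\]
If $g(s_*)\ge2/\beta$, then $s-r\le\beta\Gamma(r,s)/2$, so
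\[
g(s)\ee^{-\beta\Gamma(r,s)}\le g(r)\ee^{-\beta\Gamma(r,s)/2}.
\]
The integral of the right side over $r\in[s_*,s]$ is at most $2/\beta$. Therefore
\[
g(s)[\sigma(s)]\le\frac{cM(s)}{g(s_*)}+cY(s)+c_*.
\]
The right side is nondecreasing in $s$, so it also bounds $M(s)$, which is finite. Since $c$ does not depend on $s_*$, we can fix $s_*$ with $c/g(s_*)\le1/2$. This gives $M\le c_*Y$.

By \eqref{hb} and \eqref{sys}, it follows that $\|u\|+\|\dot X\|\le c_*Y$ for $s\ge s_*$. The original time $t$ ranges over a bounded interval, so Gronwall's inequality shows that $Y$ is bounded. Hence $M$, $u$, and $\dot X$ are bounded, and $X(T)$ exists. Finally, \eqref{zeta} gives $[\xi]\le c_*/g$, and $\|\Delta^{-1}\|\le c(T-t)$. Thus $\|E\|\le c[X]\le c_*(T-t)/g$.
\end{proof}

\begin{theorem}\label{thm1}
Let (C1), (C2), and Assumptions \ref{as1} and \ref{as2} hold. Under the protocol \eqref{static}, every solution of the CAN \eqref{sys} reaches coordination at $T$ and has all the properties stated in Proposition \ref{prop1}. In particular, the inputs are bounded.
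\end{theorem}
\begin{proof}
The closed loop has linear growth on compact subintervals of $[0,T)$, so no solution escapes before $T$. Since $u=-g\Lap(t)\sigma$, Proposition \ref{prop1} applies with $\gamma_i=g$, $\mathscr M_i=\Lap$, and $\tilde u=0$.
\end{proof}

\subsection{Coordination at the prescribed time from relative outputs}

The dynamics of $e_k$ contain the neighbors' inputs, which agent $k$ does not know. We remove them by letting all agents switch off their inputs on common sensing intervals. There, Lemma \ref{lem4} converts $y_k$ into an exact weighted average of $e_k$, whatever the disturbance.

Assume (C1)--(C3). Define
\[
s_0=0,\quad g_j=g(s_j),\quad h_j=g_j^{-2},\quad s_{j+1}=s_j+h_j.
\]
Then $s_j\to\infty$, since $g$ is locally bounded. On the cell $[s_j,s_{j+1}]$ we have $g_j\le g\le\ee g_j$, since $h_j\le1$. Divide each cell into $m$ equal slots, one per input channel. Divide slot $i$ into three equal parts, called in order the erasing, sensing, and acting intervals.

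Fix a smooth $\phi\ge0$ with compact support in $(0,1)$ and integral one. Let $\phi^{\rm E}_{ji}$, $\phi^{\rm S}_{ji}$, and $\phi^{\rm A}_{ji}$ be its copies rescaled to these three intervals, each with integral one in $s$. With $F_i$ the $i$th row of $F$, put
\begin{align*}
a(t)&=\frac1{T-t}\sum_{j,i}g_j\phi^{\rm E}_{ji}(s),\qquad\gamma_i(s)=\sum_jg_jh_j\phi^{\rm A}_{ji}(s),\\
\Psi(t)&=\frac1{T-t}\sum_{j,i}\phi^{\rm S}_{ji}(s)F_i\Delta(t),\\
H(t)&=\sum_{l=0}^\nu(-1)^l\frac{d^l\Psi}{dt^l}(t)\,Q_l.
\end{align*}
With $\gamma=[\gamma_1,\dots,\gamma_m]^\tr$, the second protocol is
\begin{equation}\label{filter}
\dot z_k=-a(t)z_k+H(t)y_k,\qquad u_k=\gamma(s)z_k,
\end{equation}
where $z_k$ is a scalar with an arbitrary initial value. The coefficients are smooth on $[0,T)$ and are designed from $(A,B,C,D)$ and $T$ alone.

\begin{theorem}\label{thm2}
Let (C1)--(C3) and Assumptions \ref{as1} and \ref{as2} hold. Suppose that $\Lap(t)$ is constant on each sensing interval, with finitely many exceptions. Under the protocol \eqref{filter}, every solution of the CAN \eqref{sys} reaches coordination at $T$ and has all the properties stated in Proposition \ref{prop1}. In particular, this holds, with bounded inputs, on every fixed signed digraph.
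\end{theorem}

\begin{proof}
As before, no solution escapes before $T$. We verify \eqref{decomp}--\eqref{hc} for $s_*=s_{j_*}$ with any large $j_*$. Thus $g(s_*)\ge2$, Assumption \ref{as1} is in force, and $\Lap$ has a constant value $\Lap_{ji}$ on each sensing interval with $j\ge j_*$.

Over cell $j$, $\int\gamma_i=g_jh_j\ge\ee^{-1}\int g$ and $\int g\le\ee g_jh_j\le\ee$. Any interval consists of whole cells and at most two partial ones. This proves \eqref{ha}. Note also that $\gamma_i\le cg_j$ on cell $j$.

On sensing interval $(j,i)$, all inputs vanish, so
\[
\dot e_k=Ae_k-D(\Lap_{ji}d)_k.
\]
The restriction of $\Psi$ to this interval is a test function. Integrating over the interval and using Lemma \ref{lem4} and $dt=(T-t)\,ds$, we obtain
\[
\int Hy_k\,dt=\int\Psi e_k\,dt=-(\Lap_{ji}\bar\sigma_{ji})_k,
\]
where $\bar\sigma_{ji}=\int\phi^{\rm S}_{ji}\sigma^i\,ds$. Let $z^-_{ji}\in\R^N$ be the value of $z$ at the start of the slot. The erasing interval multiplies it by $\ee^{-g_j}$. Hence, on the acting interval, $z$ has the constant value
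\begin{equation}\label{zrec}
z_{ji}=-\Lap_{ji}\bar\sigma_{ji}+\ee^{-g_j}z^-_{ji}.
\end{equation}

Let $s_{ji}$ be the start of the acting interval. Put $Z_{ji}=g_j\|z_{ji}\|$, and let $Z^-_{ji}$ be the same quantity for the preceding slot. Then $g_j\|z^-_{ji}\|\le\ee Z^-_{ji}$ and $g_j[\bar\sigma_{ji}]\le M(s_{ji})$. Since $\ee^{1-g_j}\le1/2$, \eqref{zrec} gives $Z_{ji}\le cM(s_{ji})+Z^-_{ji}/2$. As $M$ is nondecreasing, induction over the slots yields
\begin{equation}\label{zbound}
g_j\|z_{ji}\|+g_j\|z^-_{ji}\|\le cM(s_{ji})+c_*.
\end{equation}
Together with $\gamma_i\le cg_j$, this proves \eqref{hb}.

On acting interval $(j,i)$, \eqref{decomp} holds with $\mathscr M_i=\Lap_{ji}$ and
\[
\tilde u^i=\gamma_i\Big(\Lap_{ji}\big(\sigma^i(s)-\bar\sigma_{ji}\big)+\ee^{-g_j}z^-_{ji}\Big).
\]
Outside the acting intervals of channel $i$, we have $u^i=0$ and $\gamma_i=0$, and we take $\tilde u^i=0$ and $\mathscr M_i=\Lap_1$. The vector $\bar\sigma_{ji}$ is an average of earlier values of $\sigma^i$ in the same cell, so $[\sigma^i(s)-\bar\sigma_{ji}]\le h_jP(s)$. By \eqref{zbound},
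\[
\|\tilde u^i(s)\|\le cg_jh_jP(s)+\ee^{-g_j}\big(cM(s)+c_*\big).
\]
Both $g_jh_j$ and $\ee^{-g_j}$ are at most $1/g(s_*)$, which proves \eqref{hc}. Proposition \ref{prop1} completes the proof.
\end{proof}

For integrator chains, the design needs no model beyond the order.

\begin{corollary}\label{cor1}
Consider agents $x_{k1}^{(n)}=b_k(t)u_k+d_k$, where $x_{k1}$ is scalar and $b_k$, $d_k$ satisfy Assumption \ref{as2}. A protocol \eqref{filter} that depends only on $n$ and $T$, and measures only the relative position $e_{k1}$, coordinates the full states at $T$ with bounded inputs on every fixed signed digraph.
\end{corollary}
\begin{proof}
Take a single chain with $D=B$ and $C=[1,0,\dots,0]$. The equations in (C3) read $x_1=0$ and $x_{i+1}=\lambda x_i$ for $i<n$, so $x=0$. Apply Theorem \ref{thm2}.
\end{proof}

\begin{remark}\label{rem1}
The protocols do not simply send every agent to the origin. Let the graph be fixed and $d$ independent of $X$. Then $X(T)$ is affine in $X(0)$. Adding $(\kappa_k\ee^{At}x_0)_k$, with $\kappa\in\ker\Lap$, to a solution gives another solution. Hence the value reached by each balanced CSC is nonzero for almost every initial state.
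\end{remark}

\subsection{Coordination after the prescribed time}

If $D=0$, setting $u_k=0$ for $t\ge T$ preserves $[X]=0$, and PTCC is achieved. Now let $D\ne0$, so that $D^+D=I$. For $t\ge T$, assume that $b_k=1$ and $\|d_k\|\le\delta$ with a known $\delta>0$. Put $u_k=Vv_k$, which gives
\[
\dot x_k=Ax_k+D(v_k+d_k).
\]

We need an observer for signals $\eta$ with $\dot\eta=A\eta+D\omega$ and $\eta(T)=0$. Let $\mathcal I$ denote integration from $T$. The observer $\mathcal O_\Lambda$ forms $\varpi=\sum_lQ_l\mathcal I^{\nu-l}(C\eta)$ and runs, componentwise and from zero initial values,
\begin{align*}
\dot\vartheta_l&=-\ell_l|\vartheta_0-\varpi|^{\frac{\nu-l}{\nu+1}}\sign(\vartheta_0-\varpi)+\vartheta_{l+1},\quad l<\nu,\\
\dot\vartheta_\nu&\in-\ell_\nu\Sgn(\vartheta_0-\varpi),
\end{align*}
with the gains of Lemma \ref{lem5}. Its output is $\hat\eta=\vartheta_\nu$.

Extend $\eta$ and $\omega$ by zero to $t<T$. Lemma \ref{lem4} gives $\varpi^{(\nu)}=\eta$, so $\varpi=\mathcal I^\nu\eta$. The errors $\vartheta_l-\varpi^{(l)}$ therefore start at zero, and Lemma \ref{lem5} shows that
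\begin{equation}\label{exact}
\|\dot\eta\|\le\Lambda\text{ on }[T,T']\ \Longrightarrow\ \hat\eta=\eta\text{ on }[T,T'].
\end{equation}

Suppose first that agent $k$ measures its own output $Cx_k$. By Lemma \ref{lem4}, it can compute the averages $\int\phi^{\rm S}_{j1}x_k\,ds$, which converge to $x_k(T)$. It then knows $C\eta_k$, where $\eta_k=x_k-\ee^{A(t-T)}x_k(T)$. It obtains $\hat\eta_k$ from $\mathcal O_\Lambda$ and applies
\begin{equation}\label{hold1}
v_k\in-2\delta\Sgn(D^+\hat\eta_k),\qquad\Lambda=1+3\delta\|D\|.
\end{equation}
Suppose instead that it measures only $y_k$, but knows $\mathscr D_k$ and whether it is a leader. It obtains $\hat e_k$ from $\mathcal O_{\Lambda_k}$ and applies
\begin{equation}\label{hold2}
v_k\in\mu_k\Sgn(D^+\hat e_k),\qquad\Lambda_k=1+12\delta\mathscr D_k\|D\|,
\end{equation}
where $\mu_k=2\delta$ for leaders and $\mu_k=5\delta$ for followers. For a given disturbance signal, each closed loop is a differential inclusion that is upper semicontinuous in the state, with compact convex values and linear growth. Its solutions therefore exist for all $t\ge T$.

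\begin{theorem}\label{thm3}
Let the CAN be controlled on $[0,T)$ as in Theorem \ref{thm2}, or as in Theorem \ref{thm1} with $C=I$. Let $D\ne0$, and let $b_k=1$ and $\|d_k\|\le\delta$ for $t\ge T$.
\begin{enumerate}
\item Under \eqref{hold1}, every solution achieves PTCC with bounded inputs, and $x_k(t)=\ee^{A(t-T)}x_k(T)$ for $t\ge T$.
\item Under \eqref{hold2}, every solution achieves PTCC with bounded inputs, provided that the graph is fixed on $[T,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inputs are bounded by construction.

1) By continuity, it suffices to show that $\eta_k$ vanishes on any interval $[T,T']$ on which $\|A\eta_k\|\le1$ and $\|D^+A\eta_k\|\le\delta/4$. There $\|\dot\eta_k\|\le\Lambda$, so $\hat\eta_k=\eta_k$ by \eqref{exact}. In
\[
\tfrac d{dt}D^+\eta_k=v_k+d_k+D^+A\eta_k,
\]
the last two terms together have norm at most $5\delta/4$. Each component of $D^+\eta_k$ thus decreases in modulus whenever it is nonzero, so $D^+\eta_k=0$. It follows that $\dot\eta_k=(I-DD^+)A\eta_k$, and $\eta_k=0$. Since $[X(T)]=0$, we obtain $[X(t)]=0$ and $E(t)=0$.

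2) Here $\dot E=AE-D\Lap(v+d)$ and $E(T)=0$. It suffices to show that $E$ vanishes on any interval $[T,T']$ on which $\|AE\|\le1$ and $\|\Lap^+D^+AE\|\le\delta/4$. Since $\|v+d\|\le6\delta$, we have $\|\dot e_k\|\le\Lambda_k$ there, so $\hat e_k=e_k$. Define
\[
\dot p=v+\omega,\quad\omega=d-\Lap^+D^+AE,\quad p(T)=0.
\]
Then $\|\omega\|\le5\delta/4$. Each component of $D^+AE$ lies in $\im\Lap$, so $-\Lap\dot p=D^+\dot E$ and $D^+E=-\Lap p$. Fix one component and call it $p\in\R^N$. It satisfies
\[
\dot p_k\in-\mu_k\Sgn\big((\Lap p)_k\big)+\omega_k.
\]
We use the following fact: at almost every time, the maximum of finitely many absolutely continuous functions has the same derivative as each function that attains it.

On a balanced CSC, consider the maximum and minimum of $\varsigma_kp_k$. If they differ, strong connectivity provides a maximizer with an in-neighbor of smaller value. For this agent $\varsigma_k(\Lap p)_k>0$, so the maximum has derivative at most $-3\delta/4$. Likewise, the minimum has derivative at least $3\delta/4$. Their difference starts at zero and hence stays zero.

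By Lemma \ref{lem1}, a unique $\kappa(t)\in\ker\Lap$ agrees with $p(t)$ on the balanced CSCs. It is absolutely continuous and vanishes on the unbalanced CSCs. Also $\|\dot\kappa\|\le13\delta/4$, because $|\dot p_k|\le2\delta+5\delta/4$ for leaders. The vector $\tilde p=p-\kappa$ vanishes on the balanced CSCs, and $\Lap\tilde p=\Lap p$.

Whenever $\tilde p\ne0$, Lemma \ref{lem2} gives a $k$ with $|\tilde p_k|=\|\tilde p\|$ and $\tilde p_k(\Lap p)_k>0$. If $k$ is a leader, it lies in an unbalanced CSC, and $d|\tilde p_k|/dt\le-3\delta/4$. If $k$ is a follower, then
\[
\tfrac d{dt}|\tilde p_k|\le-5\delta+\tfrac54\delta+\tfrac{13}4\delta=-\tfrac12\delta.
\]
Since $\tilde p(T)=0$, we conclude that $\tilde p=0$, and so $D^+E=0$. Then $\dot E=(I-DD^+)AE$, which gives $E=0$.
\end{proof}

\begin{corollary}\label{cor2}
Consider $\dot x_k=u_k+d_k$ with $|d_k|\le\delta$ on any fixed signed digraph. Let
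\[
u_k=\frac{T\,e_k}{(T-t)^2}\quad\text{for }t<T,
\]
and $u_k\in-2\delta\Sgn(x_k-x_k(T))$ for $t\ge T$. Then the inputs are bounded, and $X(t)=X(T)\in\ker\Lap$ for all $t\ge T$. If $d=0$, one may take $u_k=0$ for $t\ge T$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm1} with $g=\ee^s$, and the proof of Theorem \ref{thm3}(1), in which $\eta_k$ is now measured directly.
\end{proof}

\begin{remark}
Corollary \ref{cor2} gives the conclusions of Theorems 1--6 of \cite{zhu}, with bounded inputs. Before $T$ it uses no absolute state, disturbance bound, or discontinuous term. The agreed modulus is positive for almost all initial states (Remark \ref{rem1}); here, as in \cite{zhu}, it can be zero for exceptional ones.
\end{remark}

\begin{remark}
Under \eqref{hold2}, the coordinated state may drift away from the free motion. If a CSC is balanced, no protocol based on relative measurements can prevent this, because a disturbance $d_k=\kappa_k\bar d$ with $\kappa\in\ker\Lap$ does not affect $E$.
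\end{remark}

\subsection{Necessity of the conditions}

A \emph{causal controller} is any rule that specifies, for each $t<T$, which integrable input histories on $[0,t]$ may accompany a given history of $(Cx_1,\dots,Cx_N)$ on $[0,t]$. We require only that a solution starts from every initial state, and that each solution on $[0,t]$ extends to $[0,T)$ under every admissible continuation of the disturbance. The controller may be centralized, nonlinear, dynamic, or set-valued. It may know the graph and the disturbance bound, and its inputs may be unbounded.

\begin{theorem}\label{thm4}
Fix $T>0$, $\delta>0$, and a signed digraph with at least one edge, and let $b_k=1$. Suppose that, under some causal controller, every solution reaches coordination at $T$, for all initial states and all measurable disturbances with $\|d_k\|\le\delta$. Then (C1)--(C3) hold.
\end{theorem}

\begin{proof}
Choose $k$ with $\mathscr D_k>0$, and let only this agent be disturbed. Then
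\begin{equation}\label{ek}
\dot e_k=Ae_k-B(\Lap u)_k-\mathscr D_kDd_k,
\end{equation}
and $e_k(0)$ can be chosen freely.

If (C1) fails, there are $\lambda\in\mathbb C$ and a complex $\chi\ne0$ with $\chi^*A=\lambda\chi^*$ and $\chi^*B=0$. For $d_k=0$ we get $\chi^*e_k(t)=\ee^{\lambda t}\chi^*e_k(0)$. For a suitable $e_k(0)$, this does not tend to zero at $T$.

If (C2) fails, there are real $\chi$ and $\bar d$ with $\chi^\tr B=0$, $\|\bar d\|\le\delta$, and $\theta=-\mathscr D_k\chi^\tr D\bar d>0$. Put $t_j=T(1-3^{-j})$. Build a solution recursively by taking $d_k=\epsilon_j\bar d$ on $[t_j,t_{j+1})$, where $\epsilon_j\in\{\pm1\}$ satisfies $\epsilon_j\chi^\tr e_k(t_j)\ge0$. By hypothesis $e_k\to0$, so $\theta_j=\sup_{[t_j,T)}|\chi^\tr Ae_k|\to0$. The interval $[t_j,t_{j+1})$ occupies two thirds of $[t_j,T)$. Integrating \eqref{ek} from $t_j$ thus gives
\[
0=\lim_{t\to T^-}\epsilon_j\chi^\tr e_k(t)\ge\Big(\frac{2\theta}3-\frac\theta3-\theta_j\Big)(T-t_j).
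\]
The right side is positive for large $j$, a contradiction.

If (C3) fails, then $(\lambda I-A)x_0=Dd_0$ and $Cx_0=0$ for some $x_0\ne0$. Take a solution with $d=0$. Add $\mathrm{Re}(\epsilon\ee^{\lambda t}x_0)$ to $x_k$ and $\mathrm{Re}(\epsilon\ee^{\lambda t}d_0)$ to $d_k$. Choose $\epsilon\in\mathbb C$ so small that $\|d_k\|\le\delta$ on $[0,T]$, and such that $\mathrm{Re}(\epsilon\ee^{\lambda T}x_0)\ne0$. All inputs and outputs are unchanged, so the result is again a closed-loop solution. The two limits of $e_k$ at $T$ differ, so they cannot both be zero.
\end{proof}

Theorems \ref{thm2}--\ref{thm4} combine into the following characterization.

\begin{corollary}\label{cor3}
Let $b_k=1$ and $T>0$. The following are equivalent.
\begin{enumerate}
\item Conditions (C1)--(C3) hold.
\item One protocol of the form \eqref{filter} reaches coordination at $T$ with bounded inputs, on every fixed signed digraph, for all initial states and all bounded disturbances.
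\item For each $\delta>0$, one causal protocol that uses only $y_k$, $Cx_k$, and the clock achieves PTCC with bounded inputs, on every fixed signed digraph, for all initial states and all disturbances bounded by $\delta$.
\item For some fixed signed digraph with an edge and some $\delta>0$, some causal controller reaches coordination at $T$, for all initial states and all disturbances bounded by $\delta$.
\end{enumerate}
\end{corollary}

Two features of the design are also unavoidable.

\begin{proposition}\label{prop2}
Let (C1) hold, $b_k=1$, and $d=0$. Consider two agents joined by a single edge of weight $w_{21}=w>0$, with $x_1(0)=0$.
\begin{enumerate}
\item Suppose that a protocol satisfies
\[
\|u_k(t)\|\le\bar g\sup_{t'\le t}\|\Delta(t')e_k(t')\|
\]
with a constant $\bar g$ independent of $w$. For small $w$, no solution with $x_2(0)\ne0$ reaches coordination at $T$ with bounded inputs.
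\item If $CB=0$, no protocol $u_k=K(t)y_k$, with $K$ locally integrable on $[0,T)$, reaches coordination at $T$ from every $x_2(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $e_1=0$, so $u_1=0$, $x_1=0$, and $e_2=-wx_2$.

1) Suppose that $x_2\to0$ and $U=\sup\|u_2\|<\infty$. Integrating backward from $T$ gives $\|x_2\|\le cU$, where $c$ depends only on $A$, $B$, and $T$. Each integrator chain is then driven by a signal bounded by $cU$ and ends at zero. Hence $|x_{2i}|\le cU(T-t)^{n_i}$, and $U\le c\bar gwU$. For $c\bar gw<1$ this forces $U=0$, and thus $x_2(0)=0$.

2) We have $\dot x_2=(A-wBKC)x_2$ and $\mathrm{trace}(BKC)=\mathrm{trace}(KCB)=0$. The transition matrix has determinant $\ee^{t\,\mathrm{trace}A}$, so it cannot tend to zero at $T$.
\end{proof}

Thus the factor $g$ in \eqref{static} may diverge arbitrarily slowly but cannot be bounded. When $CB=0$, the order of \eqref{filter} is the least possible for a linear protocol.

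\begin{remark}
The common null space in Assumption \ref{as1} cannot be dropped for protocols that measure only $E$. Let $d=0$ and $\kappa\in\ker\Lap_1\setminus\ker\Lap_2$, and let the graph switch from $\Lap_1$ to $\Lap_2$ at $T$. Adding $(\kappa_k\ee^{At}x_0)_k$, $x_0\ne0$, to a solution changes no measurement before $T$, but changes $E(T)$. So PTCC fails for one of the two solutions.
\end{remark}

\section{Examples}\label{sec4}

The examples are worked in closed form, and no simulations are reported.

\textit{Example 1.} Take undisturbed single integrators in the setting of Proposition \ref{prop2}, with $x_2(0)\ne0$. The nominal protocol of \cite{zhu} has the gain $\rho_1+\rho_0/(T-t)$, with constants $\rho_0,\rho_1>0$. It gives
\[
x_2(t)=x_2(0)\,\ee^{-\rho_1wt}(1-t/T)^{\rho_0w}.
\]
The input has order $(T-t)^{\rho_0w-1}$ and is unbounded whenever $w<1/\rho_0$. The protocol of Corollary \ref{cor2} gives
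\[
x_2(t)=x_2(0)\exp\big(-wt/(T-t)\big),
\]
and its input tends to zero for every $w>0$.

\textit{Example 2.} Take double integrators with $D=B$. Here $(n_1,n_2)=(2,1)$, and $F=[5\;\;1]$ gives $A_{11}=-3$. For position measurements, $C=[1\;\;0]$, Lemma \ref{lem4} holds with $Q_0=[1\;\;0]^\tr$ and $Q_1=[0\;\;1]^\tr$. With $\psi(t)=\sum_j\phi^{\rm S}_{j1}(s)$, the sensing gain in \eqref{filter} is
\[
H(t)=\frac{3\psi(t)}{(T-t)^3}-\frac{\dot\psi(t)}{(T-t)^2}.
\]
By Theorem \ref{thm2}, positions and velocities are coordinated at $T$ on every fixed signed digraph.

Now take $C=[1\;\;1]$. The agent is controllable, observable, and minimum phase, but (C3) fails at $\lambda=-1$ with $x=[1\;\;{-1}]^\tr$. By Theorem \ref{thm4}, no causal controller coordinates such agents robustly at $T$, however small the disturbance bound. If $D=0$, (C3) holds and \eqref{filter} succeeds.

\section{Conclusion}\label{sec5}

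For CANs of identical linear agents, robust coordination at a prescribed time is possible exactly under controllability, matching, and strong observability. Whenever a centralized output feedback can accomplish it on one fixed graph with an edge, a first-order linear protocol accomplishes it on all fixed signed digraphs, from relative outputs and with bounded inputs. With a disturbance bound, nominal actuator gains, and the local information required by Theorem \ref{thm3}, the coordination then persists.

The protocols assume a common clock and exact, undelayed measurements. The input bound depends on the graph, the initial state, and the uncertainties. As in \cite{zhu}, the gains are singular at the deadline, and such gains are sensitive to measurement noise \cite{aldana}. Noise, delays, and a preassigned actuator limit remain to be treated.

\end{document}
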